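# A Root Law for Batched One-Bit Compressed Sensing with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy one-bit compressed sensing of a signal drawn from an arbitrary prior, when measurements arrive in $k$ batches and the thresholds of a batch may depend on earlier signs. The known guarantee without feedback multiplies the logarithm of the approximate covering number by $\Delta^{-2}$, where $\Delta$ is the one-bit separation gap. For Gaussian matrices, we determine the optimal worst-case factor for every $k$, including its exact leading constant. It is given by a scalar recursion, and the root of one polynomial approximates it within 14%. At accuracy $O(\eta)$ and noise level $\sigma\le1$, its order is $\max\{\Delta^{-1/k},(1+\sigma/\eta)^2\}$. Thus, at low noise, $\Theta(\log(1/\eta))$ batches are necessary and sufficient to remove the gap factor. When $\sigma\gtrsim\eta^{2/3}$, two batches are within a constant factor of any larger number. Choosing the measurement vectors adaptively gains at most a factor $O(k^2)$. The upper bound is attained by steering the thresholds with posterior samples.

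## 1 Introduction

One-bit compressed sensing recovers a direction $x^*\in\mathbb S^{n-1}$ from the signs of noisy linear measurements [1, 2]. When $x^*$ is drawn from a prior $R$, a natural measure of complexity is the approximate covering number $\mathrm{Cov}_{\eta,\delta}(R)$ of Jalal et al. [3]. Ma, Wu and Liu [4] proved that posterior sampling reaches error $O(\eta)$ from $O(\Delta^{-2}\log\mathrm{Cov}_{\eta,\delta}(R))$ Gaussian sign measurements, where $\Delta$ is their separation gap. Their lower bound contains the covering number but not the gap.

The gap is small because a hyperplane chosen without knowledge of the signal rarely passes near it. A sensor with feedback can move its hyperplanes by changing the comparator threshold:

$$
y_t=\operatorname{sign}(\langle a_t,x^*\rangle+\xi_t-\tau_t),\qquad t=1,\dots,m. \tag{1}
$$

Here the rows $a_t\sim\mathcal N(0,I_n)$ of $A$ and the noises $\xi_t\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma>0$. The model of [4] has $\tau_t=0$. Each update of the thresholds requires stopping to decode, so only a few updates may be affordable. This leads to our question: *how much of the separation gap factor does each round of feedback remove, for the worst prior with a given covering number?*

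### 1.1 Related works

The distributional approach of [3] was extended to other linear operators in [5] and to sign measurements in [4]. None of these works uses feedback. Without noise or feedback, sample complexities proportional to $1/\eta$ are classical for sparse signals [2].

Adaptive thresholds were proposed by Kamilov et al. [6]. The closest guarantee is due to Baraniuk et al. [7], who recover $s$-sparse signals to error $\eta$ using $O(\log(1/\eta))$ batches of $O(s\log(n/s))$ measurements. Their recovery is efficient and uniform over signals, whereas ours is neither. Our results cover every prior and every number of batches, and they have matching lower bounds. Related questions about adaptivity have been studied for scalar one-bit estimation [8, 9], active learning [10, 11] and unquantized sparse recovery [12].

Several ingredients come from elsewhere. Differences of one-bit entropies appear in the support recovery thresholds of Scarlett and Cevher [13]. Our upper bound uses the cumulative log-loss of a Bayes mixture, as in Yang and Barron [14]. Our codebooks rely on the idea of soft covering with high probability [15]. Using a family of instances against adaptive batch sizes follows the batched bandit literature [16].

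### 1.2 Contributions

- In Section 3.1, we show that $(1+o(1))\log\mathrm{Cov}_{\eta,\delta}(R)/\Gamma_k$ measurements in $k$ batches suffice for every prior, with an explicit rate $\Gamma_k$. We evaluate $\Gamma_k$ and obtain the root law $\Delta^{-1/k}$.
- In Section 3.2, we show that $\Gamma_k$ is exactly optimal, even with adaptive batch sizes. We also show that the root law holds when the rows themselves are designed adaptively.
- In Section 4, we give the scheme. It draws a bounded number of posterior samples and centers each batch at an estimate of the signal in their span.

## 2 Preliminaries

Logarithms are natural. We write $\phi,\Phi$ for the standard normal density and distribution function, $G$ for a standard normal variable, $h_2$ for binary entropy, and $\Pi_F$ for orthogonal projection onto $F$. Throughout, $0<\eta<r<1/2$, where $\eta$ is the covering radius and $r$ is the target error.

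**Definition 1 (Distance and covering number [3, 4]).** Let $\mathrm d_{\mathrm S}(x,z)=\frac1\pi\arccos\langle x,z\rangle$, and let $\mathcal B(x,\eta)$ be the closed cap of radius $\eta$. Then $\mathrm{Cov}_{\eta,\delta}(R)$ is the least number of such caps whose union has $R$-mass at least $1-\delta$.

**Definition 2 ($k$-batch scheme).** A $k$-batch scheme splits the $m$ measurements in (1) into $k$ consecutive, possibly empty, batches and then outputs $\widehat x$. The size and thresholds of a batch may depend on $A$, the prior, private randomness, and the answers in earlier batches.

**Definition 3 (Residual levels and separation gap).** Put $\rho_0=\sqrt{1+\sigma^2}$, and put $\rho_w=\sqrt{\sin^2(\pi w)+\sigma^2}$ for a radius $w\in(0,1/2)$. With $r=c\eta$, the separation gap of [4] is

$$
\Delta=\Delta_\sigma(c,\eta)=\tfrac1\pi\left[\arcsin(\rho_r/\rho_0)-\arcsin(\rho_\eta/\rho_0)\right].
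$$

**Definition 4 (Batched information rate).** Let $\ell(z)=h_2(\Phi(z))$. For $0<u\le1$, let

$$
\psi(u)=\mathbb E\,\ell\big(\sqrt{1-u^2}\,G/u\big).
$$

This is the conditional entropy of the sign of a standard normal variable, given a jointly Gaussian predictor with residual standard deviation $u$. For $\rho\ge\rho'\ge\rho_\eta$, put

$$
g(\rho,\rho')=\psi(\rho'/\rho)-\psi(\rho_\eta/\rho).
$$

For $\rho\ge\rho_r$, define $\Gamma_1(\rho)=g(\rho,\rho_r)$ and

$$
\Gamma_k(\rho)=\max_{0\le\mu\le1}\ \min_{\rho_r\le\rho'\le\rho}
\big\{\mu\,g(\rho,\rho')+(1-\mu)\Gamma_{k-1}(\rho')\big\}. \tag{2}
$$

We write $\Gamma_k=\Gamma_k(\rho_0)$. By induction, $\Gamma_k(\rho)$ is jointly continuous in $\rho,\eta,r$.

## 3 Main results

### 3.1 Upper bound

**Theorem 3.1 (Batched upper bound).** Fix $k,\eta,r,\sigma$ and $\epsilon,\zeta\in(0,1)$. There is a constant $m_0$, depending only on these parameters, with the following property. For every dimension $n$ and every distribution $Q$ on $\mathbb S^{n-1}$, Algorithm 1 is a $k$-batch scheme satisfying $\Pr(\mathrm d_{\mathrm S}(\widehat x,x^*)>r)\le\zeta$ for each $x^*$ such that

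$$
m\ge\frac{1+\epsilon}{\Gamma_k}\log\frac1{Q(\mathcal B(x^*,\eta))}+m_0.
$$

In particular, take $Q$ uniform on the centers of an optimal cover of $R$. Then

$$
m\ge(1+\epsilon)\frac{\log\mathrm{Cov}_{\eta,\delta}(R)}{\Gamma_k}+m_0
$$

measurements give failure probability at most $\delta+\zeta$ for $x^*\sim R$.

**Remark 1 (Learned priors).** Suppose that only a prior $P$ is known, at geodesic Wasserstein-$p$ distance at most $\varrho$ from $R$. By Markov's inequality, an $(\eta,\delta)$-cover of $P$ covers $R$-mass $1-2\delta$ at radius $\bar\eta=\eta+\varrho/\delta^{1/p}$. The theorem applies with $\bar\eta$ in place of $\eta$ whenever $\bar\eta<r$. No condition relating $\varrho$ to $\sigma$ is needed.

The next result evaluates the rate. Put

$$
J=\frac{\phi^2}{\Phi(1-\Phi)},\qquad c_*=\frac1{\sqrt{2\pi}}\int_{\mathbb R}J\approx0.7206.
$$

**Proposition 3.2 (Root law).** Let $\gamma_k$ be the positive root of

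$$
\rho_0\gamma^k+\rho_\eta(\gamma^{k-1}+\dots+\gamma+1)=\rho_r,
$$

and let $\gamma_\infty=1-\rho_\eta/\rho_r$. Then

$$
\frac2\pi\gamma_k\le\Gamma_k\le c_*\gamma_k,
\qquad
\frac12\min\{\gamma_1^{1/k},\gamma_\infty\}\le\gamma_k\le\min\{\gamma_1^{1/k},\gamma_\infty\}.
$$

**Remark 2.** Let $\sigma\le1$ and $r=c\eta\le1/4$, with $c>1$ fixed. Then $\gamma_1\le\pi\Delta\le2\gamma_1$, $\gamma_1\asymp\eta^2/(\eta+\sigma)$ and $\gamma_\infty\asymp\eta^2/(\eta+\sigma)^2$. Hence, with constants independent of $k$,

$$
\frac1{\Gamma_k}\asymp\max\left\{\Delta^{-1/k},\ \left(1+\frac\sigma\eta\right)^2\right\}. \tag{3}
$$

For $\sigma\lesssim\eta$, this is $\eta^{-1/k}$. For $\sigma=\eta^a$ with $0\le a<1$, the second term dominates as $\eta\to0$ exactly when $k\ge(2-a)/(2-2a)$.

We outline the proof of Theorem 3.1. Suppose a batch begins with residual standard deviation $\rho$, and the decoder has so far reduced it to $\rho'$. A point within $\eta$ of the signal predicts the next sign better than the decoder does, by at least $g(\rho,\rho')$ nats on average. This advantage accumulates over all batches. Whenever the posterior predicts substantially better than the decoder, a posterior sample supplies a new direction correlated with the residual. That can happen only boundedly often, so the total advantage is essentially at most $\log(1/Q(\mathcal B(x^*,\eta)))$. Recursion (2) chooses the batch sizes to make this advantage as large as possible until the target is reached. The details are in Appendix A.

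### 3.2 Lower bound

**Theorem 3.3 (Batched lower bound).** Fix $k,\eta,r,\sigma$ and $\epsilon\in(0,1)$. There is $\delta_0>0$ such that the following holds for all large $K$. In dimension $n=\lceil K^3\rceil$, there is a prior $R$ with $\log\mathrm{Cov}_{\eta,0}(R)\le K$ on which every $k$-batch scheme with

$$
m\le(1-\epsilon)K/\Gamma_k
$$

has $\Pr(\mathrm d_{\mathrm S}(\widehat x,x^*)>r)\ge\delta_0$.

**Remark 3 (Comparison of the bounds).** Let $M_k(K,\delta)$ be the least $m$ such that every prior with $\log\mathrm{Cov}_{\eta,\delta}\le K$, in every dimension, admits a $k$-batch scheme with failure probability at most $2\delta$. Theorems 3.1 and 3.3 give

$$
\lim_{\delta\downarrow0}\liminf_{K\to\infty}\frac{M_k(K,\delta)}K
=\lim_{\delta\downarrow0}\limsup_{K\to\infty}\frac{M_k(K,\delta)}K
=\frac1{\Gamma_k}.
$$

A designed matrix could measure the same direction in several batches, which Gaussian rows in high dimension do not allow. The next theorem limits the resulting gain.

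**Theorem 3.4 (Arbitrary adaptive rows).** Fix $k$, $\sigma>0$ and $r\le1/4$. Set $\tau_t=0$, and let the scheme choose the rows of each batch from the earlier answers, subject to $\|a_t\|\le2\sqrt n$. For all large $K$, there is a prior on at most $e^K$ points, in dimension $\lceil K^3\rceil$, for which error at most $r$ with probability at least $1/2$ requires

$$
m\ge\frac K{Ck^2}\max\left\{\left(\frac{r+\sigma}{r^2}\right)^{1/k},\left(1+\frac\sigma r\right)^2\right\}.
$$

Here $C$ is an absolute constant.

**Remark 4.** Algorithm 1 also works with zero thresholds and projected Gaussian rows (Section 4). These satisfy the norm bound with high probability when $n\gg\log m$. Thus (3) is optimal up to $O(k^2)$ in the original measurement model of [4] with adaptive rows.

Both lower bounds use a signal built from layers of decreasing scale. Layer $j$ is a random codeword with enough entropy to remain hidden through batch $j$. We first analyze Gaussian layers and then replace them by codebooks.

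**Definition 5 (Layered game).** Let $K\to\infty$, $n=\lceil K^3\rceil$ and $m=O(K)$, and fix $r<r''<r'<1/2$.

*Signal.* For $0\le j\le k$, layer $j$ consists of a fresh label $\vartheta_j$, uniform on a fixed finite set, and a vector

$$
U_j\sim\mathcal N\big(0,(d_j^2-d_{j+1}^2)I_n\big).
$$

Here $1=d_0\ge\dots\ge d_{k+1}\ge0$. The scale $d_{j+1}$ and a budget $0\le K_j=O(K)$ are functions of $\vartheta_0,\dots,\vartheta_j$. The scales $d_k=\sin(\pi r')$ and $d_{k+1}$ are constants. The signal is $X=U_0+\dots+U_k+V$, where $V\sim\mathcal N(0,d_{k+1}^2I_n)$. Given the labels, these vectors are independent.

*Strategies.* A query $(w,\tau)$ returns $\operatorname{sign}(\langle w,X\rangle+\xi-\tau)$ with fresh noise. A deterministic strategy asks $m$ queries in $k$ batches and outputs $\widehat x$, which we count as batch $k+1$. Batch $i$ may depend on earlier answers and on layers $0,\dots,i-2$. The $t$-th query and the output are drawn from prescribed finite sets of size $\exp(O(n\log K))$.

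*Information.* Fix the layers before $j$, the label $\vartheta_j$, and the queries and answers through batch $j$. Let $p(u)$ be the probability that these queries receive these answers when $U_j=u$ and the deeper layers are Gaussian. Let $\bar p$ be the Gaussian average of $p(u)$. Put $\imath_j=\log(p(U_j)/\bar p)$, so $\imath_0=0$. Define

$$
\mathcal E=\{\mathrm d_{\mathrm S}(\widehat x,X/\|X\|)>r''\}\cap\{\imath_j\le K_j\text{ for all }j\}.
$$

We call this the *Gaussian game*. In the *codebook game*, $U_j$ is instead uniform on a list of $\lceil K^8e^{K_j}\rceil$ independent samples from its Gaussian law. There is one independent list for each value of $(\vartheta_0,\dots,\vartheta_j)$, and the strategy knows all lists. The event $\mathcal E$ is defined by the same formulas.

**Lemma 3.5 (Codebook transfer).** With probability $1-o(1)$ over the lists,

$$
\inf_{\text{strategies}}\Pr_{\rm codebook}(\mathcal E)\ge\inf_{\text{strategies}}\Pr_{\rm Gaussian}(\mathcal E)-o(1).
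$$

For orthonormal rows, each $\imath_j$ is a sum over coordinates, and its sharp upper bound leads to (2). For arbitrary rows we use the following inequality. It shows that a new batch carries earlier information down to a finer scale at only an additive cost.

**Lemma 3.6 (Change of scale).** Let $Z\sim\mathcal N(0,d^2I_n)$. Let $Y$ be the answers to a bounded number of adaptive queries about $Z$. Let $Y'$ be the answers to a further batch of $m'$ queries, chosen as a function of $Y$. Suppose all query vectors have norm at most 2. If $W=Z+\mathcal N(0,\alpha^2d^2I_n)$ with independent noise and $\alpha>0$, then

$$
I(Z;Y,Y'\mid W)\le I(Z;Y)+2\,\mathbb E[m']\min\{\alpha,\alpha^2d/\sigma\}.
$$

The proofs are in Appendix B.

## 4 Algorithm

Choose $r'\in(\eta,r)$ close to $r$, and let $\Gamma'_i$ denote recursion (2) with target $r'$. Choose successively smaller constants $\nu,\theta,\iota>0$. Put $T=\lceil\theta^{-2}\rceil$, and then choose a large integer $N_0$. Write

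$$
\Phi_\nu=\nu+(1-2\nu)\Phi,\qquad \widehat\rho(p)=\sqrt{1+\sigma^2-\|p\|^2}.
$$

The scheme maintains a subspace $F$, an estimate $p$ of $\Pi_Fx^*$, a posterior $\widetilde Q$ and a Bayes factor $L$.

**Algorithm 1 (Threshold steering by posterior samples).**

1. Set $F=\{0\}$, $p=0$, $\widetilde Q=Q$ and $L=1$. As part of batch 1, measure $T$ reserve groups of $N_0$ rows with threshold zero.
2. For $i=1,\dots,k$:

   (a) Set $F_0=F$, $v=p$ and $\kappa=\sqrt{(\widehat\rho(v)^2-\rho_\eta^2)_+}/\rho_\eta$. Let $u(z)$ be the unit vector along $\Pi_{F_0^\perp}z$, or zero if this projection vanishes.

   (b) Let $\mu$ be a maximizer in (2) for $\Gamma'_{k-i+1}(\max\{\widehat\rho(v),\rho_{r'}\})$, with $\mu=1$ when $i=k$. Measure a fraction $\mu$ of the unused rows, rounded down, with $\tau_t=\langle a_t,v\rangle$.

   (c) Process these rows one at a time. For row $t$, define
   $$
   e_t(z)=\frac{\Phi_\nu(\kappa y_t\langle a_t,u(z)\rangle)}{(1+4\nu)\,\Phi_\nu(y_t\langle a_t,p-v\rangle/\widehat\rho(p))}.
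   $$
   Multiply $L$ by $\int e_t\,d\widetilde Q$. Then reweight $\widetilde Q$ by $e_t$ and normalize.

   After each row, check whether $L\ge3T/\zeta$ and fewer than $T$ samples have been drawn. If so, draw $z\sim\widetilde Q$, replace $F$ by $F+\mathbb Rz$, and reset $L=1$. Using a fresh reserve group, set $p$ to the nearest point of the unit ball to
   $$
   \rho_0\sqrt{\pi/2}\;N_0^{-1}\sum_s y_s\Pi_Fa_s.
   $$
3. Output $p/\|p\|$, or any unit vector if $p=0$.

Step 2(c) is decoding and takes no new measurements. For the zero-threshold version, step 2(b) measures with the rows $\Pi_{F_0^\perp}a_t$ instead.

## 5 Conclusion

With $k$ batches, the cost of one-bit recovery per unit of covering entropy is the $k$-th root of the inverse separation gap, until it reaches a floor set by the noise. For Gaussian rows, recursion (2) gives the exact constant. The results concern large covering entropy at fixed accuracy. We have not optimized $m_0$ or addressed the cost of posterior sampling. For freely designed rows, the factor $O(k^2)$ between our bounds remains open.

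## A Upper bound proofs

**Proof roadmap.** We first bound the derivative of $\psi$ and use it to evaluate (2). We then prove two one-step estimates for Algorithm 1 and sum them over the batches.

### A.1 A Gaussian entropy estimate

**Lemma A.1.** Let $\psi_b(u)=\mathbb E\,\ell((b+\sqrt{1-u^2}\,G)/u)$. For every $b\in\mathbb R$ and $0<u<1$,

$$
\psi_b'(u)\le\psi'(u),\qquad 2/\pi\le\psi'(u)\le c_*.
$$

Also, $\int\ell=\int J<2$.

*Proof.* Differentiation gives $\ell''+z\ell'=-J$. Integrating this identity gives $\int\ell=\int J\approx1.806$. Gaussian integration by parts gives

$$
\psi_b'(u)=u^{-1}\,\mathbb E\,J\big((b+\sqrt{1-u^2}\,G)/u\big).
$$

The hazard function $\lambda=\phi/(1-\Phi)$ is convex and satisfies $0<\lambda'<1$ [17]. For $z\ge0$, it follows that

$$
(\log J)'(z)=-2z+\lambda(z)-\lambda(-z)\le0.
$$

Thus $J$ is even and unimodal, so the preceding expectation is largest at $b=0$.

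Next, $J=\phi D$, where $D(z)=\lambda(z)+\lambda(-z)$ is even and convex. Absorbing $\phi$ into the Gaussian density gives

$$
\psi'(u)=\mathbb E D(\sqrt{1-u^2}\,G)/\sqrt{2\pi}.
$$

This lies between $D(0)/\sqrt{2\pi}=2/\pi$ and $\mathbb ED(G)/\sqrt{2\pi}=c_*$. ∎

### A.2 Proof of Proposition 3.2

By Lemma A.1, $g(\rho,\rho')$ lies between $2/\pi$ and $c_*$ times

$$
\widetilde g(\rho,\rho')=(\rho'-\rho_\eta)/\rho.
$$

Recursion (2) is monotone and homogeneous in $g$. It therefore suffices to solve it for $\widetilde g$.

For $0<\gamma\le\gamma_\infty$, put

$$
P_k(\gamma)=\rho_r\gamma^{-k}-\rho_\eta\sum_{i=1}^k\gamma^{-i}.
$$

Then $P_0=\rho_r$ and $P_{k-1}=\rho_\eta+\gamma P_k$. Since $(1-\gamma)\rho_r\ge\rho_\eta$, induction gives $P_k\ge P_{k-1}\ge\rho_r$, with equality at $\gamma_\infty$. Termwise differentiation gives

$$
-P_k'\ge kP_k/\gamma,\qquad P_k''\ge k(k+1)P_k/\gamma^2.
$$

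Hence, for $k\ge1$, $P_k$ has a decreasing convex inverse $\gamma_k(\rho)$ on $[\rho_r,\infty)$, and $\gamma_k(\rho_0)=\gamma_k$.

We claim that $\gamma_k(\rho)$ solves the recursion. This is clear for $k=1$. In the inductive step, the objective is affine in $\mu$ and convex in $\rho'$. By the minimax theorem, its value is

$$
\min_{\rho_r\le\rho'\le\rho}\max\{\widetilde g(\rho,\rho'),\gamma_{k-1}(\rho')\}.
$$

The first entry increases in $\rho'$ and the second decreases. Both equal $\gamma_k(\rho)$ at $\rho'=P_{k-1}(\gamma_k(\rho))\in[\rho_r,\rho]$. This proves the claim.

Finally, $\gamma_k$ solves

$$
\rho_0\gamma^k+\rho_\eta(\gamma+\dots+\gamma^{k-1})=\rho_r-\rho_\eta.
$$

Thus $\gamma_k\le\gamma_1^{1/k}$, and we already know that $\gamma_k\le\gamma_\infty$. At $\gamma=\frac12\min\{\gamma_1^{1/k},\gamma_\infty\}$, both $\rho_0\gamma^k$ and $\rho_\eta\gamma/(1-\gamma)$ are at most $(\rho_r-\rho_\eta)/2$. Hence $\gamma_k\ge\gamma$. ∎

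### A.3 One-step estimates

Write $x=x^*$ and $\rho(F)=\widehat\rho(\Pi_Fx)$. Call $z$ *useful* for $F$ if

$$
\|\Pi_{F+\mathbb Rz}x-\Pi_Fx\|>\theta.
$$

Let $\mathbb E_t$ denote expectation conditional on everything processed before row $t$.

**Lemma A.2.** Suppose $v$ and $p$ are within $\iota$ of $\Pi_{F_0}x$ and $\Pi_Fx$, respectively.

1. If $z$ is not useful for $F$, then $\mathbb E_te_t(z)\le1$.
2. If $z\in\mathcal B(x,\eta)$ and $\rho(F)>\rho_{r'}$, then $\mathbb E_t\log e_t(z)\ge g(\rho(F_0),\rho(F))-7\nu$.

*Proof.* Implicit constants may depend on $\sigma$. First suppose that $v$ and $p$ are the exact projections, and put $\rho=\rho(F_0)$. The variable $\langle a_t,x-v\rangle+\xi_t$ has variance $\rho^2$. Given $\Pi_Fa_t$, it has mean $\langle a_t,p-v\rangle$ and variance $\rho(F)^2$. Therefore

$$
q(y)=\Phi\big(y\langle a_t,p-v\rangle/\rho(F)\big)
$$

is the conditional law of $y_t$ given $\Pi_Fa_t$. We will use $\Phi_\nu\ge\max\{\nu,(1-\nu)\Phi\}$ and $\Phi_\nu(s)+\Phi_\nu(-s)=1$.

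For the first claim, $e_t(z)$ depends on the row only through $\Pi_{F+\mathbb Rz}a_t$. The conditional law of $y_t$ given this projection has the same form as $q$, with $F+\mathbb Rz$ in place of $F$. If $z$ is not useful, the two laws differ by $O(\theta)$ in $L^1$. Under $q$, the ratio of the two $\Phi_\nu$ factors has mean at most $1/(1-\nu)$, and this ratio never exceeds $1/\nu$. Its true mean is therefore at most

$$
(1-\nu)^{-1}+O(\theta/\nu)\le1+3\nu.
$$

For the second claim, Gibbs' inequality bounds the expected logarithm of the $\Phi_\nu$ factor in the denominator by $-\psi(\rho(F)/\rho)$. Since $z\in\mathcal B(x,\eta)$, the vector $x-v$ is within $\sin(\pi\eta)$ of a positive multiple of $\Pi_{F_0^\perp}z$. Also $\|x-v\|>\sin(\pi\eta)$. Hence

$$
\langle x-v,u(z)\rangle\ge\sqrt{\rho^2-\rho_\eta^2}.
$$

The expectation of $\log\Phi(\kappa y_t\langle a_t,u(z)\rangle)$ increases with this inner product. Indeed, conditionally on $|\langle a_t,u(z)\rangle|$, increasing it makes the two signs more likely to agree. At the displayed lower bound, this probit is the true conditional law, so the expectation equals $-\psi(\rho_\eta/\rho)$. Consequently,

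$$
\mathbb E_t\log e_t(z)\ge g(\rho,\rho(F))+\log(1-\nu)-\log(1+4\nu)\ge g(\rho,\rho(F))-6\nu.
$$

Now perturb $v$ and $p$ by at most $\iota$. The answer changes with probability $O(\iota)$, and the arguments of $\Phi_\nu$ change by $O(\sqrt\iota)$ in $L^1$. Both expectations change by $O(\sqrt\iota/\nu^2)$, which the remaining slack absorbs. The same proof covers projected rows, whose answers are those obtained with the exact $v$. ∎

### A.4 Proof of Theorem 3.1

Put $K=\log(1/Q(\mathcal B(x,\eta)))$, and let $m'=m-TN_0$.

*Step 1: the projections are accurate.* A reserve row satisfies $\mathbb E[y_sa_s]=\sqrt{2/\pi}\,x/\rho_0$. Each reserve group is independent of the subspace for which it is used. Since $\dim F\le T$, each estimate has mean squared error at most $\pi\rho_0^2T/(2N_0)$. Choose $N_0$ so that all estimates are $\iota$-accurate with probability at least $1-\zeta/3$.

For the analysis, replace every inaccurate estimate by the exact projection. The modified process satisfies Lemma A.2 throughout and agrees with the algorithm with probability at least $1-\zeta/3$.

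*Step 2: the samples are useful.* Call the period between consecutive resets of $L$ a phase. The subspace $F$ is constant during a phase. By Lemma A.2(1),

$$
L\,\widetilde Q(\{z:z\text{ is not useful}\})
$$

is a nonnegative supermartingale during that phase, starting at most at one. By optional stopping, the probability that the phase ends with a sample that is not useful is at most $\zeta/(3T)$.

With probability at least $1-\zeta/3$, all samples are therefore useful. Each increases $\|\Pi_Fx\|^2$ by more than $\theta^2$, so fewer than $T$ samples are drawn. Since $e_t\le1/\nu$, on this event

$$
\log\int\prod_te_t(z)\,dQ(z)\le T\log\frac{3T}{\zeta\nu}=O(1). \tag{4}
$$

*Step 3: the advantage accumulates.* Let $Q_x$ be $Q$ conditioned on $\mathcal B(x,\eta)$. By Jensen's inequality, the left side of (4) is at least

$$
-K+\sum_t\int\log e_t\,dQ_x.
$$

The summands are bounded in absolute value by $\log(2/\nu)$. By Azuma's inequality, with probability at least $1-\zeta/3$, their sum is at least the sum of their conditional means minus $O(\sqrt m)$.

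Let $m_i$ be the number of non-reserve rows in batch $i$, and let $\rho_i$ be $\rho(F)$ at its end. Suppose that $\rho_k>\rho_{r'}$. The residual is nonincreasing, so Lemma A.2(2) bounds every conditional mean in batch $i$ from below by $g(\rho_{i-1},\rho_i)-7\nu$. Backward induction in (2), together with uniform continuity and small $\iota$, gives

$$
\sum_im_i\,g(\rho_{i-1},\rho_i)\ge m'(\Gamma_k'-\nu)-O(1).
$$

Combining this with (4) yields

$$
m'(\Gamma_k'-8\nu)\le K+O(\sqrt m)+O(1).
$$

Choose $r'$ and $\nu$ so that $\Gamma_k'-9\nu\ge\Gamma_k/(1+\epsilon)$. For sufficiently large $m_0$, the last inequality contradicts the assumed lower bound on $m$.

Thus $\rho_k\le\rho_{r'}$ with probability at least $1-\zeta$. On this event,

$$
\|x-p\|\le\sin(\pi r')+\iota\le\sin(\pi r),
$$

which implies $\mathrm d_{\mathrm S}(x,p/\|p\|)\le r$. ∎

## B Lower bound proofs

### B.1 Proof of Lemma 3.5

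Let $\mathsf G_j$ be the game in which layers before $j$ use codebooks and the remaining layers are Gaussian. Let $v_j$ be the infimum of $\Pr(\mathcal E)$ in this game. We show that $v_{j+1}\ge v_j-2/K$ with probability $1-o(1)$.

Fix the earlier lists. A *record* $\omega$ consists of the layers before $j$, the label $\vartheta_j$, the queries and answers through batch $j$, and the choice of batch $j+1$. For large $K$, there are at most $e^{K^5}$ records. Let $p_\omega(u)$ and $\bar p_\omega$ be as in Definition 5.

Let $f_\omega(u)$ be the least conditional probability of $\mathcal E$, given $\omega$ and $U_j=u$, over all continuations of the strategy, with deeper layers Gaussian. These continuations may use $u$, because they begin with batch $j+2$. The action sets are finite, so backward induction gives a measurable optimal continuation. The function $f_\omega$ does not depend on the lists of layer $j$. Since $\mathcal E$ requires $\imath_j\le K_j$,

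$$
0\le p_\omega(u)f_\omega(u)\le e^{K_j}\bar p_\omega.
$$

For independent copies $Y_1,\dots,Y_N$ of a variable $Y\in[0,b]$, and $s,t>0$, the exponential moment bound gives

$$
\Pr\left(\frac1N\sum_iY_i<(1-s)\mathbb EY-\frac{bt}{sN}\right)\le e^{-t}.
$$

Take $s=1/K$ and $t=K^6$, and apply a union bound over records. With probability $1-o(1)$, every record and its corresponding list $\mathcal C$ satisfy

$$
\frac1{|\mathcal C|}\sum_{u\in\mathcal C}p_\omega(u)f_\omega(u)
\ge\mathbb E[p_\omega(U_j)f_\omega(U_j)]-\frac{2\bar p_\omega}K, \tag{5}
$$

where the expectation is Gaussian.

Fix any strategy for $\mathsf G_{j+1}$. Its batches through $j+1$ do not use layer $j$, so they are also admissible in $\mathsf G_j$. Sum (5) over the answer sequences of this strategy, and average over the earlier layers and $\vartheta_j$.

The left side is at most the strategy's probability of $\mathcal E$. The Gaussian term is the probability of $\mathcal E$ for an admissible strategy in $\mathsf G_j$, so it is at least $v_j$. The quantities $\bar p_\omega$ sum to one. Thus $v_{j+1}\ge v_j-2/K$. Applying this for $j=0,\dots,k$ proves the lemma. ∎

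### B.2 From the game to a prior

We record four facts used in both lower bounds.

**(a) Recovery fails in the Gaussian game.** Write $S=U_0+\dots+U_{k-1}$. Then $\|S\|/\sqrt n\to\cos(\pi r')$ and $\|X\|/\sqrt n\to1$ in probability. Given the first $k$ layers, the output takes at most $2^m$ values, while $X-S\sim\mathcal N(0,d_k^2I_n)$. A union bound gives $\langle\widehat x,X-S\rangle\le O_P(\sqrt m)=o_P(\sqrt n)$. Hence $\mathrm d_{\mathrm S}(\widehat x,X/\|X\|)>r''$ with probability $1-o(1)$, uniformly over strategies.

**(b) Measurements can be replaced by queries.** Given the lists, let $R$ be the law of $x^*=X/\|X\|$ in the codebook game. Averaged over the lists, $X\sim\mathcal N(0,I_n)$. Thus $\|X\|/\sqrt n=1+O_P(n^{-1/2})$.

For Gaussian $A$, put $\widetilde A=(AA^\top)^{-1/2}A$, which has orthonormal rows. We have

$$
\|(AA^\top/n)^{1/2}-I\|=O_P(\sqrt{m/n}),\qquad \|\widetilde AX\|=O_P(\sqrt m).
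$$

Therefore $\|Ax^*-\widetilde AX\|=O_P(m/\sqrt n)=o_P(1)$. Since $\sigma>0$, replacing $Ax^*+\xi$ by $\widetilde AX+\xi$ costs $o(1)$ in total variation, jointly with $(A,X)$.

For designed rows with zero thresholds, the answer is

$$
\operatorname{sign}\big(\langle a_t/\sqrt n,X\rangle+\xi_t\|X\|/\sqrt n\big).
$$

Given $X$, replacing the scaled noise vector by $\xi$ costs $O_P(\sqrt{m/n})=o_P(1)$ in total variation.

Neither error depends on the scheme. By Markov's inequality, both are $o(1)$ for all but an $o(1)$ fraction of the lists.

**(c) Finite action sets suffice.** Clip thresholds to $[-n,n]$ and round them to mesh $1/n$. Round designed query vectors to an $n^{-2}$-net of the ball of radius 2. When $\|X\|\le2\sqrt n$, each conditional answer probability changes by $O(1/n)$, so the total change is $o(1)$. Round the output to an $(r''-r)$-net of the sphere. Private randomness can be fixed by averaging.

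The rounded scheme is then a strategy in Definition 5. For Gaussian rows, we apply Lemma 3.5 for each fixed $A$ and use Fubini's theorem to choose lists independently of $A$.

**(d) The prior has a small cover.** The sum $U_0+\dots+U_k$ takes at most

$$
\exp\left(\max_\vartheta\sum_jK_j+O(\log K)\right)
$$

values. If $d_{k+1}=0$, this bounds the support size of $R$. If $d_{k+1}<\sin(\pi\eta)$, then $\|V\|/\|X\|\to d_{k+1}$. The $\eta$-caps around the normalized sums therefore have mass $1-o(1)$ for most lists. Conditioning $R$ on their union changes failure probabilities by $o(1)$ and makes the cover exact.

### B.3 Proof of Theorem 3.3

We may assume $m=\lfloor(1-\epsilon)K/\Gamma_k\rfloor$. Choose $\eta'<\eta$ and $r'>r$ sufficiently close to $\eta$ and $r$. In this proof, $g'$ and $\Gamma'_i$ denote Definition 4 at $(\eta',r')$. Let $B=\lceil\epsilon'K\rceil$ for a small constant $\epsilon'>0$. We can choose these parameters and a fixed integer $N$ so that $M=NB$ satisfies, for large $K$,

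$$
M\ge m+kB,\qquad M\Gamma_k'\le(1-\epsilon/2)K.
$$

*Step 1: the layers guess the batch sizes.* Labels are uniform on $\{0,\dots,N\}$. Define

$$
M_i=M-\sum_{l<i}\widehat m_l,\qquad \widehat m_i=\min\{B\vartheta_{i-1},M_i\}.
$$

For $i<k$, choose $\rho_i\in[\rho_{r'},\rho_{i-1}]$ to minimize

$$
\widehat m_i\,g'(\rho_{i-1},\rho_i)+(M_i-\widehat m_i)\Gamma'_{k-i}(\rho_i).
$$

By (2), the minimum is at most $M_i\Gamma'_{k-i+1}(\rho_{i-1})$. Set $\rho_k=\rho_{r'}$, $\rho_{k+1}=\rho_{\eta'}$ and $d_j^2=\rho_j^2-\sigma^2$. Define

$$
K_j=K^{2/3}+\sum_{i=1}^j\widehat m_i\big[\psi(\rho_j/\rho_{i-1})-\psi(\rho_{j+1}/\rho_{i-1})\big].
$$

Both $d_{j+1}$ and $K_j$ depend only on $\vartheta_0,\dots,\vartheta_j$, as required. For every label sequence, telescoping gives

$$
\sum_jK_j=\sum_i\widehat m_i\,g'(\rho_{i-1},\rho_i)+o(K)\le M\Gamma_k'+o(K).
$$

By (d), the resulting prior has $\log\mathrm{Cov}_{\eta,0}(R)\le K$.

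*Step 2: the guesses are correct with constant probability.* Consider any strategy in the Gaussian game. Given layers $0,\dots,i-2$, the remaining part of $X$ is $\mathcal N(0,d_{i-1}^2I_n)$, whatever the later labels are. Thus $\vartheta_{i-1}$ is independent of everything available when batch $i$ is chosen.

Call the guess correct if $\widehat m_i=B\lceil m_i/B\rceil$, where $m_i$ is the actual batch size. These rounded sizes sum to at most $M$. Successive conditioning shows that all guesses are correct with probability at least $(N+1)^{-k}$.

*Step 3: correct guesses keep the information within budget.* The query vectors are orthonormal, so use them as coordinate vectors. Put $S_j=\sum_{l<j}U_l$. The likelihoods factor over coordinates, giving

$$
\imath_j=\sum_{i\le j}\ \sum_{t\text{ in batch }i}
\log\frac{\Phi(y_t(S_{j+1,t}-\tau_t)/\rho_{j+1})}{\Phi(y_t(S_{j,t}-\tau_t)/\rho_j)}.
$$

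Condition on all labels and on the information available before batch $i$. The coordinates of $U_{i-1},\dots,U_k,V$ used in that batch are fresh. Its summands are therefore independent. Their second moments are bounded by an absolute constant, because $p\log^2p$ is bounded on $[0,1]$.

With $b=(S_{i-1,t}-\tau_t)/\rho_{i-1}$, the mean of a summand is

$$
\psi_b(\rho_j/\rho_{i-1})-\psi_b(\rho_{j+1}/\rho_{i-1}).
$$

By Lemma A.1, this is at most the nonnegative bracket in the definition of $K_j$. Chebyshev's inequality, applied to each batch, now shows that

$$
\Pr(\text{all guesses are correct and }\imath_j>K_j\text{ for some }j)=O(K^{-1/3}).
$$

Together with (a), this gives $\Pr(\mathcal E)\ge(N+1)^{-k}-o(1)$ for every Gaussian strategy. Lemma 3.5 and (b)–(d) prove the theorem with $\delta_0=\frac12(N+1)^{-k}$. ∎

### B.4 Proof of Lemma 3.6

We use two standard facts. A density proportional to the $\mathcal N(0,d^2I)$ density times a log-concave function has covariance at most $d^2I$ [18]. A one-dimensional log-concave density with standard deviation $s$ is bounded by $1/s$ [19].

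The probit likelihood is log-concave. Hence, given $Y$, the law of $Z$ is log-concave, with covariance $0\prec\Sigma_Y\preceq d^2I$. Using fresh Gaussian noise given $Y$, construct

$$
W'=Z+\mathcal N(0,\alpha^2\Sigma_Y),\qquad
W=W'+\mathcal N\big(0,\alpha^2(d^2I-\Sigma_Y)\big).
$$

This gives $(Z,Y,Y',W)$ the required joint law. By the chain rule,

$$
I(Z;Y,Y'\mid W)\le I(Z;Y,W'\mid W)+I(Z;Y'\mid Y,W',W). \tag{6}
$$

Write $h$ for differential entropy and put $D=\frac n2\log(1+\alpha^{-2})$. Then $h(Z\mid W)=h(Z)-D$. Gaussian laws maximize entropy for a given covariance, so $I(Z;W'\mid Y)\le D$. It follows that

$$
h(Z\mid Y,W',W)=h(Z\mid Y,W')\ge h(Z\mid Y)-D.
$$

The first term on the right of (6) is therefore at most $I(Z;Y)$.

For the second term, fix $Y$. The new answers are conditionally independent given $Z$, so it suffices to bound $I(Z;y_t\mid W')$ for each new query $(w,\tau)$. We may assume $w\ne0$. Put

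$$
s^2=w^\top\Sigma_Yw\le4d^2,\qquad b=\alpha s.
$$

The variable $\langle w,Z\rangle-\tau$ has density at most $1/s$. Its counterpart computed from $W'$ differs by independent noise $bG$. Use this counterpart in a probit predictor with noise level $\sqrt{\sigma^2+b^2}$. Since relative entropy is nonnegative,

$$
I(Z;y_t\mid W')\le\frac1s\int_{\mathbb R}\mathbb E\,
\mathrm{KL}\left(\operatorname{Ber}\Phi\Big(\frac z\sigma\Big)\,\middle\|\,
\operatorname{Ber}\Phi\Big(\frac{z+bG}{\sqrt{\sigma^2+b^2}}\Big)\right)dz.
$$

In the cross-entropy part, substitute $z'=z+bG$ and use

$$
\mathbb E\,\Phi((z'-bG)/\sigma)=\Phi(z'/\sqrt{\sigma^2+b^2}).
$$

That part equals $\sqrt{\sigma^2+b^2}\int\ell$, while the entropy part equals $\sigma\int\ell$. Lemma A.1 now gives

$$
I(Z;y_t\mid W')\le\frac2s\big(\sqrt{\sigma^2+b^2}-\sigma\big)
\le2\min\{\alpha,\alpha^2d/\sigma\}.
$$

Sum over the batch and average over $Y$. ∎

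### B.5 Proof of Theorem 3.4

Use constant labels, $r'=3r/2$, $d_{k+1}=0$, $K_0=0$, and $K_j=K/(2k)$ for $j\ge1$. By (d), the prior has at most $e^K$ atoms. Note that $d_k=\sin(\pi r')\asymp r$. Put

$$
\beta=\frac{d_k}{d_k+\sigma},\qquad
\gamma=\left(\frac{d_k^2}{d_k+\sigma}\right)^{1/k}.
$$

We choose the remaining scales so that every Gaussian strategy satisfies

$$
\mathbb E\,\imath_j\le C'm\min\{\gamma,\beta^2\}\qquad(1\le j\le k), \tag{7}
$$

with an absolute constant $C'$. Let $I_j$ be the mutual information between $X$ and the answers through batch $j$, conditional on $U_0,\dots,U_{j-1}$. Data processing gives $\mathbb E\,\imath_j\le I_j$, and $I_0=0$.

*Case 1: $\gamma\le\beta^2/2$.* Set $d_j=\gamma^j$ for $j<k$. The ratios $\theta_j=d_j/d_{j-1}$ equal $\gamma$ for $j<k$, and $\theta_k=\gamma/\beta$. All are at most $1/2$.

Condition on $U_0,\dots,U_{j-2}$, and let $Z=X-\sum_{l\le j-2}U_l$. Then $Z\sim\mathcal N(0,d_{j-1}^2I)$, and

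$$
\frac{U_{j-1}}{1-\theta_j^2}=Z+\mathcal N(0,\alpha_j^2d_{j-1}^2I),
\qquad \alpha_j^2=\frac{\theta_j^2}{1-\theta_j^2},
$$

with noise independent of $Z$. Batches through $j$ do not use $U_{j-1}$, so Lemma 3.6 applies. It gives

$$
I_j\le I_{j-1}+3\,\mathbb E[m_j]\,\theta_j\min\{1,d_j/\sigma\}
\le I_{j-1}+6\gamma\,\mathbb E[m_j].
$$

For $j=k$, the last step uses $\min\{1,d_k/\sigma\}\le2\beta$. Summing proves (7).

*Case 2: $\gamma>\beta^2/2$.* Set $d_1=\dots=d_k$. Then $\imath_j=0$ for $j<k$. Given $U_0,\dots,U_{k-1}$ and any earlier answers, the covariance of $X$ is at most $d_k^2I$ by [18]. Each answer therefore contributes at most

$$
\min\left\{\log2,\ \tfrac12\log(1+4d_k^2/\sigma^2)\right\}=O(\beta^2)
$$

to $I_k$. This again proves (7).

Finally, $\mathbb Ee^{-\imath_j}\le1$, so the negative part of $\imath_j$ has mean at most one. Markov's inequality gives

$$
\Pr(\imath_j>K_j\text{ for some }j)\le\frac{2k^2}{K}\big(C'm\min\{\gamma,\beta^2\}+1\big).
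$$

If $m\le K/(8C'k^2\min\{\gamma,\beta^2\})$, this probability is at most $1/4+o(1)$. By (a), every Gaussian strategy has $\Pr(\mathcal E)\ge3/4-o(1)$. Lemma 3.5 and (b)–(d) give a prior on which every such scheme fails with probability greater than $1/2$. Since $d_k\asymp r$, this is the stated bound. ∎
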